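\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\te}{\tilde e}
\newcommand{\Ct}{\mathcal C}
\newcommand{\Tc}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Remark}{Remark}

\title{\LARGE\bf Blind Spots of a Quantized Scanner: Relative Degree
and the Resolution Floor in Lissajous Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantizing the reference lets a positive real loop track a sinusoidal
scan exactly through a sensor with quantization interval $\Delta$. This
paper asks when one linear regulator can do so wherever the scan is
placed. For a strictly proper plant with no zeros at the reference
frequencies, a regulator that tracks all sufficiently large scans exists
if and only if the relative degree is one. For higher relative degree,
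every regulator has blind spots: for all but countably many amplitudes
$a>\Delta/2$, there is an interval of scan centers at which tracking
fails from almost every initial state. The residual error is always
$O(\Delta^2/a)$. For relative degree at least two, this order is attained
by arbitrarily large scans exactly when the closed loop impulse response
is nonzero at some multiple of the half period.
\end{abstract}

\section{Introduction}

A uniform quantizer hides the position of a signal inside each of its
cells, so quantized feedback is usually expected to deliver only
approximate regulation \cite{Delchamps}. Periodic motion is an exception.
Lohse, Castro, Salton and Fu \cite{Lohse} pass the reference through a
copy of the sensor's quantizer and obtain asymptotic tracking when the
loop is positive real, contains an internal model, and the reference
crosses enough thresholds. A version for nonlinear plants, also based on
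passivity, is given in \cite{Castro}.

The application in \cite{Lohse} is a microscope stage that draws a
Lissajous pattern and then moves it to another part of the sample. A
stage driven by a force has relative degree two, so its loop cannot be
positive real. The simulations in \cite{Lohse} converge nonetheless, and
the authors propose to relax the hypothesis. Their experiment suggests a
different question. The user chooses the scan window after the controller
has been built. \emph{Can one controller be exact wherever the window is
put, and if not, how large is the error at the worst position?}

We answer both parts for linear time-invariant controllers and one
sinusoid per axis. Positive realness excludes unstable poles, unstable
zeros and relative degree above one. For tracking all large scans, the
first two exclusions can be dropped and the third is necessary
(Theorem~\ref{thm:iff}). With higher relative degree, the worst error for
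scans spanning at least $N$ sensor counts has exact order $\Delta/N$,
apart from an explicit degenerate class of regulators
(Theorems~\ref{thm:upper} and~\ref{thm:floor}).

Several ingredients are classical. A moving signal smooths a
discontinuity, as in the theory of dither \cite{Zames,Iannelli}, and a
relay loop linearized about a periodic motion is a sampled-data system
\cite{Tsypkin}. Near-tangency with a switching surface produces
Nordmark's square-root singularity \cite{Nordmark}, which destabilizes
impact oscillators except at resonances \cite{Ivanov,Simpson}. The same
mechanism acts here. Those local results do not exclude a specially tuned
controller, or convergence after a large excursion. We exclude both and
obtain global error bounds. Section~\ref{sec:theory} develops the theory,
and Section~\ref{sec:app} exhibits a blind spot of the scanner in
\cite{Lohse}.

\section{Artificial quantization at turning points}\label{sec:theory}

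Let $q$ round to the nearest multiple of $\Delta$, so that its thresholds
form the set $\Theta=\Delta(\mathbb Z+\frac12)$. Fix $\omega>0$ and put
$T=2\pi/\omega$. A \emph{scan} is a reference
\[
r(t)=c+a\cos\omega t,\qquad a>0 .
\]
Its \emph{turning instants} are the multiples of $T/2$, and its
\emph{margin} is
\[
d=\operatorname{dist}(\{c-a,c+a\},\Theta)\le\Delta/2 .
\]
The plant $G(s)$ is real rational and strictly proper, the controller
$\Ct(s)$ is real rational and proper, and $H=\Ct G$. As in \cite{Lohse},
\[
y=H\te,\qquad \te=q(r)-q(y),\qquad e=r-y .
\]
We call $\Ct$ a \emph{regulator} if it internally stabilizes the
unquantized loop and $H$ has poles at $0$ and $\pm j\omega$.

Let $(A,B,C)$ be a minimal realization of $H$, with state $x$. The
internal model gives $r=Cx_r$ with $\dot x_r=Ax_r$, so $z=x_r-x$ obeys
\begin{equation}\label{eq:z}
\dot z=Az-B\te=A_cz-B(\te-e),\qquad e=Cz,
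\end{equation}
where $A_c=A-BC$. Solutions are taken in the sense of Filippov
\cite{Filippov}: when $y\in\Theta$, the value $q(y)$ may lie anywhere
between the two adjacent levels. They exist for all $t\ge0$, and our
bounds apply to all of them. Almost everywhere, $|\te-e|\le\Delta$,
$\te e\ge0$, and $\te=0$ where $e=0$. For a regulator, $A_c$ is Hurwitz
and hence $z$ is bounded.

The results are expressed through
\[
F=e^{A_cT/2},\qquad g_n=CF^nB\quad(n\ge0).
\]
The $g_n$ sample the impulse response of $\Tc=H/(1+H)$ once every half
period. Note that $g_0=CB$ vanishes exactly when $H$ has relative degree
at least two. The letter $K$ denotes constants that depend only on
$(A,B,C)$ and $\omega$.

\subsection{The scan signal}

We first measure how well the moving reference averages the quantizer.
For an interval $J$ of length at most $T$, let
\[
\Omega_J(E)=\sup\Big|\int_{J'}\big(q(r)-q(r-\eta)-\eta\big)\,dt\Big|,
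\]
where the supremum is over $|\eta|\le E$ and subintervals $J'\subset J$.

\begin{lem}[Averaging]\label{lem:avg}
The following bounds hold.
\begin{enumerate}
\item[$i$.] If $J$ is at distance at least $\tau$ from the turning
instants, then $\Omega_J(E)\le K\Delta E/(a\tau)$.
\item[$ii$.] In all cases, $\Omega_J(E)\le K\Delta\sqrt{E/a}$.
\item[$iii$.] If $d>0$ and $E\le d/4$, then
$\Omega_J(E)\le K\Delta E/\sqrt{ad}$.
\end{enumerate}
\end{lem}

\textbf{Proof:} The integrand is $\epsilon(r)-\epsilon(r-\eta)$, where
$\epsilon(v)=q(v)-v$ and $|\epsilon|\le\Delta/2$. In case $i$, regard
$\rho=1/|\dot r|$ as a function of $v=r(t)$ on $r(J')$ and extend it by
zero. It is convex on $r(J')$ and at most $K/(a\tau)$, so its total
variation is at most $4K/(a\tau)$. The integral equals
$\int\epsilon(v)(\rho(v)-\rho(v+\eta))\,dv$, which proves $i$.

In general, remove from $J$ the times within $\tau$ of a turning instant.
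They have measure at most $K\tau$, and $i$ applies to the at most three
intervals that remain. For $ii$, take $\tau=\sqrt{E/a}$ and bound the
integrand by $\Delta$ on the removed set. For $iii$, take
$\tau=\sqrt{d/a}/\omega$. On the removed set $r$ is within $d/2$ of
$c\pm a$, so the integrand is $-\eta$. This contributes at most
$KE\sqrt{d/a}\le K\Delta E/\sqrt{ad}$. \hfill$\square$

Monotonicity of $q$ transfers these bounds from constant errors to the
actual error.

\begin{lem}[Comparison]\label{lem:cmp}
Suppose $|z|\le Z$ on an interval $J=[t',t'']$ of length at most $T$, and
let $\Omega=\Omega_J(|C|Z)$. For $0<\ell\le1$ and $t\in J$,
\[
|z(t)-e^{A_c(t-t')}z(t')|\le K(\ell Z+\Omega/\ell).
\]
\end{lem}

\textbf{Proof:} On a subinterval $J'$, let $e_-$ and $e_+$ be the extreme
values of $e$, and let $E=\max|e_\pm|$. Almost everywhere, $\te$ lies
between $q(r)-q(r-e_-)$ and $q(r)-q(r-e_+)$. Hence
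\begin{equation}\label{eq:squeeze}
|J'|e_--\Omega_J(E)\le\int_{J'}\te\le|J'|e_++\Omega_J(E).
\end{equation}
Suppose $|J'|\le\ell$. Integrating \eqref{eq:z} and applying
\eqref{eq:squeeze} to subintervals of $J'$ gives
$e_+-e_-\le K(\ell Z+\Omega)$. Using \eqref{eq:squeeze} again,
\[
\Big|\int_{J'}(\te-e)\Big|\le\ell(e_+-e_-)+\Omega\le K(\ell^2Z+\Omega).
\]
At most $K/\ell$ such intervals partition $[t',t]$. The primitive of
$\te-e$ is therefore at most $K(\ell Z+\Omega/\ell)$ in modulus. Now
integrate by parts in the variation of constants formula for
\eqref{eq:z}. \hfill$\square$

\subsection{Steady-state tracking}

With these lemmas, any regulator beats the bound $\Delta/2$ on large
scans. It can be inexact only if a turning point is very close to a
threshold.

\begin{thm}\label{thm:upper}
For every regulator there is $K_0$, independent of $a,c,\Delta$, such
that every solution satisfies
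\[
\limsup_{t\to\infty}|e(t)|\le K_0\Delta^2/a .
\]
If $d\ge K_0\Delta^2/a$, then $e(t)\to0$.
\end{thm}

\textbf{Proof:} Let $Z>Z_\infty:=\limsup|z(t)|$. Lemma~\ref{lem:cmp}
bounds $z(t+T)-F^2z(t)$ for all large $t$. Since $F$ is Schur stable,
\[
Z_\infty\le K\Big(\ell Z+\ell^{-1}\sup_J\Omega_J(|C|Z)\Big).
\]
Fix $\ell$ with $K\ell\le\frac12$, apply Lemma~\ref{lem:avg}.$ii$, and
let $Z\downarrow Z_\infty$. This gives
$Z_\infty\le K\Delta\sqrt{Z_\infty/a}$, so $Z_\infty\le K\Delta^2/a$.

If $d\ge K_0\Delta^2/a$ and $K_0$ is large, then $|C|Z_\infty<d/4$. The
same argument with Lemma~\ref{lem:avg}.$iii$ gives
$Z_\infty\le KZ_\infty/\sqrt{K_0}$. For large $K_0$ this forces
$Z_\infty=0$. \hfill$\square$

When $g_0>0$, a pulse of $\te$ immediately reduces the error that caused
it. This limits the effect of a turning point, whatever the margin.

\begin{thm}\label{thm:exact}
Suppose a regulator satisfies
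\begin{equation}\label{eq:spr}
\re\sum_{n\ge0}g_n\zeta^{-n}>0\qquad\text{for all }|\zeta|=1 .
\end{equation}
Then there is $N_0$ such that, for every $a\ge N_0\Delta$ and every $c$,
all solutions $z$ tend to zero exponentially.
\end{thm}

\textbf{Proof:} Let $\tau=(\Delta/a)^{1/3}$ be small, and put
\begin{gather*}
W_n=[nT/2-\tau,\ nT/2+\tau],\\
z_n=z(nT/2-\tau),\qquad U_n=\int_{W_n}\te .
\end{gather*}
Let $Z_n$ be the maximum of $|z|$ between the left ends of $W_n$ and
$W_{n+1}$. Integrate \eqref{eq:z} directly on $W_n$. Between $W_n$ and
$W_{n+1}$, use Lemma~\ref{lem:cmp} with $\ell=\tau$ and
Lemma~\ref{lem:avg}.$i$. For any regulator this gives
\begin{equation}\label{eq:half}
|z_{n+1}-F(z_n-BU_n)|\le K\tau Z_n .
\end{equation}

Averaging \eqref{eq:spr} over the circle shows that $g_0>0$. Since
$\dot e=CAz-g_0\te$, we have
$\frac{d}{dt}|e|\le|CAz|-g_0|\te|$ almost everywhere. Integration over
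$W_n$ yields
\[
|Cz_n-g_0U_n|+g_0\int_{W_n}|\te|\le|Cz_n|+K\tau Z_n .
\]
This has two consequences. First, together with the estimates leading to
\eqref{eq:half}, it gives $Z_n\le K|z_n|+K\tau Z_n$, and so
$Z_n\le K|z_n|$. Second, $g_0U_n$ is within $K\tau Z_n$ of the segment
joining $0$ and $Cz_n$. There is thus $v_n$ with
\begin{equation}\label{eq:lure}
\begin{gathered}
v_n(Cz_n-g_0v_n)\ge0,\\
|z_{n+1}-F(z_n-Bv_n)|\le K\tau|z_n| .
\end{gathered}
\end{equation}

It remains to apply the discrete circle criterion. Condition
\eqref{eq:spr} reads $g_0+\re C(\zeta I-F)^{-1}FB>0$ on the unit circle.
By the strict Kalman--Yakubovich--Popov lemma \cite{Rantzer}, there are a
quadratic form $V$ and $\kappa>0$ such that
\[
V(F(z-Bv))-V(z)+v(Cz-g_0v)\le-\kappa|z|^2
\]
for all $z$ and $v$. Taking $v=0$ shows that $V$ is positive definite. By
\eqref{eq:lure}, $V(z_{n+1})-V(z_n)\le-(\kappa-K\tau)|z_n|^2$, which
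proves the claim for small $\tau$. \hfill$\square$

\subsection{Loss of tracking}

Throughout this subsection $CB=0$. The impulse response $h(t)=Ce^{At}B$,
extended by zero to $t<0$, is then continuous, and $y$ is continuously
differentiable.

For a scan with $d>0$, let $t_1<\dots<t_Q$ be the instants in $(0,T)$ at
which $r\in\Theta$. Put $\gamma_i=\Delta/|\dot r(t_i)|$,
$\Gamma=\sum_i\gamma_i$, $X(t)=e^{-At}BCe^{At}$, and
\begin{equation}\label{eq:M}
M=e^{AT}(I-\gamma_QX(t_Q))\cdots(I-\gamma_1X(t_1)).
\end{equation}
This is the linearization of the loop over one period. The next lemma
turns its instability into a persistent error, with a constant that does
not depend on the number of crossings.

\begin{lem}[Escape]\label{lem:esc}
Let $\Gamma_*<\infty$, and let $M_*$ be a real matrix with an eigenvalue
of modulus greater than one. There is $\kappa>0$ with the following
property. If a scan has $d>0$, $\Gamma\le\Gamma_*$ and
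$\|M-M_*\|\le\kappa$, then for almost every $z(0)$ the solution is unique
and $\limsup|e(t)|\ge\kappa d$.
\end{lem}

\textbf{Proof:} Constants $K_*$ may also depend on $\Gamma_*$.

\emph{Step 1: pulses.} For $0<\sigma\le\frac14$, let $J_i$ be the maximal
interval around $t_i$ on which $|r-r(t_i)|\le\sigma d$. We have
\begin{equation}\label{eq:speed}
|\dot r|=\omega\sqrt{(c+a-r)(r-c+a)},
\end{equation}
and both factors under the root are at least $d$ at $t_i$. Hence
$|\dot r(t_i)|\ge\omega d$, and $|\dot r/\dot r(t_i)-1|\le\sigma$ on
$J_i$. The $J_i$ are disjoint, lie in $(0,T)$, and have length at most
$4\sigma d/|\dot r(t_i)|\le4\sigma/\omega$. If $|e|\le\sigma d$ on
$[0,T]$, then $|\te|\le\Delta$ and $\te$ vanishes outside the $J_i$, so
\begin{equation}\label{eq:area}
\int_0^T|\te|\le4\Gamma\sigma d .
\end{equation}

Let $K_1=|C|+|CA|/\omega$. As long as $K_1|z|<\sigma d$, we have
$|e|<\sigma d$ and $|\dot e|<\sigma\omega d$. Therefore
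$|\dot y/\dot r(t_i)-1|\le2\sigma$ on $J_i$. The output crosses the
threshold $r(t_i)$ once in $J_i$, transversally, at a time $\hat t_i$.
Thus $\te$ is a pulse of height $\pm\Delta$ between $t_i$ and $\hat t_i$.
Its area is at most $2\gamma_i|e|$, with $e$ evaluated at the start of
the pulse.

During this pulse $|e^{-At}z|$ grows by a factor at most $1+K\gamma_i$,
and between pulses it is constant. So $|z(t)|\le K_*|z(0)|$. It follows
that $K_1|z|<\sigma d$ persists on $[0,T]$ whenever $z(0)$ lies in the
ball
\[
\mathcal B=\{|z|<\varrho d\},\qquad\varrho=\sigma/(K_1K_*).
\]

\emph{Step 2: the period map.} For $z(0)\in\mathcal B$, transversality
makes the solution unique on $[0,T]$ and continuous in $z(0)$. With
$\chi_i=\operatorname{sgn}\dot r(t_i)$, it is
\[
z(t)=e^{At}z(0)-\Delta\sum_i\chi_i\int_{t_i}^{\hat t_i}
\mathbf 1_{\{u<t\}}e^{A(t-u)}B\,du .
\]
Because $h$ is continuous, this formula makes $y(t)$ a $C^1$ function of
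$t$, $z(0)$ and the $\hat t_i$. The equations $y(\hat t_i)=r(t_i)$ have a
triangular Jacobian in the $\hat t_i$, with diagonal entries
$\dot y(\hat t_i)\ne0$. By the implicit function theorem,
$\Psi:z(0)\mapsto z(T)$ is $C^1$ on $\mathcal B$. The variations
$w_i=\Delta\chi_i\,\delta\hat t_i$ satisfy
\[
w_i=\frac{\Delta}{|\dot y(\hat t_i)|}\Big(Ce^{A\hat t_i}\delta z(0)
-\sum_{l<i}h(\hat t_i-\hat t_l)w_l\Big).
\]
Hence $D\Psi$ is \eqref{eq:M} with $t_i$ and $\gamma_i$ replaced by
$\hat t_i$ and $\Delta/|\dot y(\hat t_i)|$. The $i$th factor changes by
at most $K\sigma\gamma_i$, so $\|D\Psi-M\|\le K_*\sigma$.

\emph{Step 3: few orbits stay in $\mathcal B$.} Split the state space
into the spectral subspaces $E_u\ne\{0\}$ and $E_s$ of $M_*$, for moduli
$>1$ and $\le1$. Choose norms in which $M_*$ expands $E_u$ by at least
$\lambda$ and $E_s$ by at most $\lambda'$, where $\lambda>\lambda'>1$.
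Fix $\sigma$ and $\kappa$ so small that $\Psi-M_*$ has Lipschitz constant
below $(\lambda-\lambda')/2$ in the maximum of these norms.

Let $\mathcal W$ be the set of points whose iterates all lie in
$\mathcal B$. Suppose two of them have a difference $\xi$ with
$|\xi_u|>|\xi_s|$. This inequality persists under iteration, while
$|\xi_u|$ grows by a factor at least $(\lambda+\lambda')/2$ at each step.
That is impossible in $\mathcal B$. So $\mathcal W$ lies in a Lipschitz
graph over $E_s$ and is a null set.

\emph{Step 4: few orbits enter $\mathcal W$.} Replace $q(y)$ by a
mollification. The resulting vector field has divergence $\tr A$, since
$CB=0$. As the mollification is removed, its solutions converge along
subsequences to Filippov solutions. Let $O$ be open. By Liouville's
formula and Fatou's lemma, the initial states whose solution is unique on
$[0,t]$ and has $x(t)\in O$ form a set of outer measure at most
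\begin{equation}\label{eq:vol}
e^{-t\tr A}\operatorname{vol}(O).
\end{equation}

A solution is unique until it first meets
$S=\{x:Cx\in\Theta,\ CAx=0\}$. By observability, $C$ and $CA$ are
independent, so $S$ is a locally finite union of affine subspaces of
codimension two. We use an avoidance argument of the kind in
\cite{Aizenman}. Restrict to bounded initial states and times. A solution
that first meets $S$ in $(n\delta,(n+1)\delta]$ lies, at time $n\delta$,
in a fixed open set of volume $O(\delta^2)$. Summing \eqref{eq:vol} over
$O(1/\delta)$ values of $n$ and letting $\delta\to0$ shows that almost
every solution avoids $S$ and is unique.

By \eqref{eq:vol} and outer regularity, almost every solution also has
$z(nT)\notin\mathcal W$ for all $n$. It then has $|z(nT)|\ge\varrho d$
infinitely often. On the other hand, if $|e|\le\kappa d$ on
$[nT,(n+1)T]$, observability and \eqref{eq:area}, used with $\kappa$ in
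place of $\sigma$, give $|z(nT)|\le K_*\kappa d$. Decreasing $\kappa$
until $K_*\kappa<\varrho$ completes the proof. \hfill$\square$

We can now show that no tuning avoids blind spots. The scans below cross
at least two thresholds, so they satisfy the Reference Lemma of
\cite{Lohse}: the signal $q(r)$ does determine $r$.

\begin{thm}\label{thm:blind}
Let $H$ have relative degree at least two and poles at $0,\pm j\omega$.
For all but countably many $a>\Delta/2$ there is $\mu_0>0$ such that,
whenever $c+a$ exceeds a threshold by some $\mu\in(0,\mu_0)$, we have
$e(t)\not\to0$ for almost every initial state.
\end{thm}

\textbf{Proof:} Choose the integer $L\ge1$ with
$L\Delta<2a\le(L+1)\Delta$. For small $\mu>0$ the margin is positive, and
the crossings occur at $u_i$ and $T-u_i$, where $u_i\in(0,T/2)$ solves
\[
a(1-\cos\omega u_i)=\mu+i\Delta,\qquad i=0,\dots,L .
\]
Let $\gamma=\Delta/(a\omega\sin\omega u_0)$, and let $M_\mu$ be
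\eqref{eq:M} without its first and last crossings. Then
\[
M=(I-\gamma X(-u_0))\,M_\mu\,(I-\gamma X(u_0)).
\]
As $\mu\downarrow0$, the matrix $M_\mu$ has a limit $M_0$, while
$\gamma\to\infty$ and $\gamma u_0\to\Delta/(a\omega^2)$. Since
\[
X(u_0)X(-u_0)=h(2u_0)\,e^{-Au_0}BCe^{-Au_0},
\]
we obtain, with $f_L(a)=CM_0B$,
\begin{equation}\label{eq:trace}
\frac{\tr M}{\gamma}\to-2\Big(1-\frac{\Delta\,CAB}{a\omega^2}\Big)f_L(a).
\end{equation}
If this limit is nonzero, $M$ has an eigenvalue of modulus greater than
one for all small $\mu$. Lemma~\ref{lem:esc} then applies with $M_*=M$.

The bracket in \eqref{eq:trace} vanishes for at most one $a$. With $L$
held fixed, the formula defining $f_L$ is real analytic on all of
$(L\Delta/2,\infty)$. It therefore suffices to prove $f_L\not\equiv0$,
and for this we may let $a\to\infty$.

Put $\varepsilon=\sqrt{2\Delta/a}/\omega$. For $1\le i\le L$ we have
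$u_i\sim\varepsilon\sqrt i$, and the gain at $u_i$ and $T-u_i$ is
asymptotic to $\varepsilon/(2\sqrt i)$. Expand the product in $CM_0B$.
Each choice of $m$ crossing times $v_1<\dots<v_m$ contributes the product
of their gains times
\[
(-1)^mh(T-v_m)h(v_m-v_{m-1})\cdots h(v_1).
\]
The empty choice contributes $h(T)$. Thus $f_L\to h(T)$, and we are done
unless $h(T)=0$.

In that case, as $h$ is analytic on $[0,\infty)$ and not identically
zero, write $h(t)\sim\alpha t^k$ and $h(T-t)\sim\beta t^l$ as
$t\downarrow0$, with $\alpha\beta\ne0$. In each term, one argument of $h$
is $T-O(\varepsilon)$ and the others are $O(\varepsilon)$. A term with
$m$ crossings is therefore $O(\varepsilon^{l+m(k+1)})$. The terms with
$m=1$ dominate and do not cancel:
\[
f_L(a)\sim-\alpha\beta\,\varepsilon^{k+l+1}\sum_{i=1}^L i^{(k+l-1)/2}.
\]
Hence $f_L\not\equiv0$. \hfill$\square$

The next result decides when the error in a blind spot reaches the order
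allowed by Theorem~\ref{thm:upper}.

\begin{thm}\label{thm:floor}
Consider a regulator with $g_0=0$.
\begin{enumerate}
\item[$i$.] If some $g_n\ne0$, there are $m,\kappa,N_0>0$ with the
following property. For every integer $N\ge N_0$, the scan that passes
$m\Delta/N$ beyond each of two thresholds $N\Delta$ apart has
\[
\limsup|e(t)|\ge\kappa\Delta^2/a
\]
for almost every initial state.
\item[$ii$.] If all $g_n=0$ and $a/\Delta$ is sufficiently large, every
solution has $\limsup|e(t)|\le K\Delta(\Delta/a)^{4/3}$.
\end{enumerate}
\end{thm}

\textbf{Proof:} $i$. The characteristic polynomial of $F(I-\gamma BC)$ is
\[
\det(\zeta I-F)\Big(1+\gamma\sum_{n\ge1}g_n\zeta^{-n}\Big).
\]
It is monic, and some coefficient is unbounded as $\gamma\to\infty$. Fix
$\gamma>0$ for which it has a root of modulus greater than one, and set
$m=4/(\gamma\omega)^2$.

By \eqref{eq:speed}, the gains at the $N+1$ thresholds crossed are
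\[
\frac{1}{\omega\sqrt{(i+m/N)(N-i+m/N)}},\qquad i=0,\dots,N .
\]
The two extreme gains tend to $\gamma/2$. The others equal
$(1+O(1/N))/(\omega\sqrt{i(N-i)})$. On each half period they give
convergent Riemann sums for $dt=|d\xi|/(\omega\sqrt{\xi(1-\xi)})$, where
$\xi=(1-\cos\omega t)/2$. The measures
$\nu_N=\sum_i\gamma_i\delta_{t_i}$ thus converge weakly on $[0,T]$ to
\[
\nu=dt+\tfrac\gamma2\delta_0+\gamma\delta_{T/2}+\tfrac\gamma2\delta_T .
\]
In particular, $\Gamma$ stays bounded.

Expanding \eqref{eq:M}, we find that $M-e^{AT}$ is the sum over $k\ge1$
of
\[
(-1)^k\!\int e^{A(T-v_k)}B\prod_{i=2}^kh(v_i-v_{i-1})\,
Ce^{Av_1}\,d\nu_N^{\otimes k}.
\]
The integrand is continuous on $[0,T]^k$ and vanishes unless
$v_1<\dots<v_k$. The $k$th term is at most $K(K\Gamma)^k/k!$ in norm, so
we may pass to the limit term by term. The limit is the Peano--Baker
series of $\dot z=A_cz$ with a jump at each atom of $\nu$, namely
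\[
M_*=(I-\tfrac\gamma2BC)\,F\,(I-\gamma BC)\,F\,(I-\tfrac\gamma2BC).
\]
Since $(BC)^2=0$, this is similar to $(F(I-\gamma BC))^2$. Apply
Lemma~\ref{lem:esc}, noting that $d=m\Delta/N\ge m\Delta^2/(2a)$.

$ii$. Use the notation of the proof of Theorem~\ref{thm:exact}, and let
$Z>Z_\infty=\limsup|z|$. Iterating \eqref{eq:half} and using $CF^nB=0$
gives $|Cz_n|\le K\tau Z$ for large $n$. Since $\dot e=CAz$, we have
$|e|\le K\tau Z$ throughout $W_n$. By \eqref{eq:squeeze} and
Lemma~\ref{lem:avg}.$ii$, the integral of $\te$ over any subinterval of
$W_n$ is at most $K(\tau Z+\Delta\sqrt{\tau Z/a})$ in modulus.

By \eqref{eq:half}, a bound of this form holds for $\limsup|z_n|$. By
\eqref{eq:z} and Lemma~\ref{lem:cmp}, it then holds for $Z_\infty$.
Letting $Z\downarrow Z_\infty$ gives $Z_\infty\le K\tau\Delta^2/a$ for
small $\tau$. \hfill$\square$

Case $i$ shows that both the error bound and the margin in
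Theorem~\ref{thm:upper} have the right order. It holds whenever no two
distinct eigenvalues of $A_c$ differ by a multiple of $2j\omega$, since
the sampled modes are then linearly independent. Case $ii$ is the
counterpart of resonant grazing \cite{Ivanov,Simpson}. It lowers the
error but, by Theorem~\ref{thm:blind}, does not remove it.

\subsection{Consequences for design}

It remains to see which plants allow \eqref{eq:spr} to be met.

\begin{thm}\label{thm:iff}
Fix $\Delta$ and $\omega$, and let $G$ be strictly proper with no zero at
$0$ or $\pm j\omega$. The following are equivalent.
\begin{enumerate}
\item[$i$.] There are a regulator and $a_0$ such that $e(t)\to0$ for
every $a\ge a_0$, every $c$ and every initial state.
\item[$ii$.] $G$ has relative degree one.
\end{enumerate}
\end{thm}

\textbf{Proof:} A proper controller cannot lower the relative degree, so
Theorem~\ref{thm:blind} gives $i\Rightarrow ii$.

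Conversely, write $G=\mathcal N/\mathcal D$ in lowest terms, with
$\deg\mathcal D=k$ and $\deg\mathcal N=k-1$. Stabilizing
$G/(s(s^2+\omega^2))$ gives a regulator; call its closed loop $\Tc_0$. By
the Youla parametrization \cite[Ch.~5]{Doyle}, for every proper stable
$Y$ the function
\[
\Tc=\Tc_0+\frac{\mathcal N\mathcal D}{(s+1)^{2k}}\,Y
\]
is the closed loop of a proper, internally stabilizing controller. Let
$b$ be the leading coefficient of $\mathcal N\mathcal D$, and take
\[
Y=\frac{\beta}{b}\,\frac{s(s^2+\omega^2)}{(s+1)^2(s+p)},\qquad p>1 .
\]
Then $\Tc=1$ at $0$ and $\pm j\omega$, so the controller is a regulator.
Moreover,
\[
\Tc-\Tc_0=\beta\,\frac{1+R(s)}{s+p},
\]
where $R$ is strictly proper, has all its poles at $-1$, and does not
depend on $\beta$ or $p$. The impulse response of $\Tc-\Tc_0$ equals
$\beta$ at $t=0$. It differs from $\beta e^{-pt}$ by
$O(\beta e^{-t/2}/p)$.

Let $g_n^0$ be the samples for $\Tc_0$. Choose
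$\beta>\sum_{n\ge0}|g_n^0|$, and then choose $p$ large. This gives
$g_0>\sum_{n\ge1}|g_n|$, which implies \eqref{eq:spr}.
Theorem~\ref{thm:exact} completes the proof. \hfill$\square$

\begin{Remark}
For $\zeta=e^{j\nu T/2}$, Poisson summation writes the left side of
\eqref{eq:spr} as
\[
\frac{g_0}{2}+\frac2T\sum_{k\in\mathbb Z}\re\Tc(j\nu+2jk\omega).
\]
Every regulator with positive real $H$ therefore satisfies
\eqref{eq:spr}. We do not claim that \eqref{eq:spr} is necessary for a
given regulator. Also, unlike \cite{Lohse}, Theorem~\ref{thm:exact} does
not cover small scans.
\end{Remark}

\section{Application to Lissajous Scanning}\label{sec:app}

Each axis of the stage in \cite{Lohse} is a mass-damper, with $G$
proportional to $1/(s(s+10))$. By Theorem~\ref{thm:iff}, no regulator
makes it exact on all large windows. The axes are decoupled, so the blind
spots of Theorem~\ref{thm:blind} form a grid of strips in the plane of
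window centers, repeating with period $\Delta$.

We can locate one by hand. The $\mathrm x$-axis design in \cite{Lohse}
has $\Delta=a=1\,\mu$m, $\omega=60\pi$ rad/s, and
\[
H=\frac{p}{s+p}H_\infty,\qquad
H_\infty=\frac{10}{s}+\frac{10s}{s^2+\omega^2}+\frac{10}{s+10},
\]
where the fast pole $-p$ makes the controller proper. The centers
simulated there, $0$ and $2\,\mu$m, have the largest possible margin,
$d=\Delta/2$.

Move the center to $c=0.502\,\mu$m. The scan now crosses the thresholds
at $1.5\,\mu$m and $0.5\,\mu$m twice each, with gains
\[
\gamma=\frac1{\omega\sqrt{0.002\cdot1.998}},\qquad
\gamma'=\frac1{\omega\sqrt{1.002\cdot0.998}} .
\]
Let $(A_\infty,B_\infty,C_\infty)$ be a minimal realization of
$H_\infty$, and let $M_\infty$ be the product \eqref{eq:M} formed with
these matrices. Since $\tr A_\infty=-10$ and $C_\infty B_\infty=30$,
\[
\det M_\infty=e^{-1/3}(1-30\gamma)^2(1-30\gamma')^2>1.16 .
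\]
Partial fractions realize $H$ with
$A=\operatorname{diag}(A_\infty,-p)$ and
\[
B=\begin{pmatrix}p(pI+A_\infty)^{-1}B_\infty\\1\end{pmatrix},\qquad
C=\big(C_\infty,\ pH_\infty(-p)\big).
\]
As $p\to\infty$, both $B$ and $C$ converge, and
$e^{At}\to\operatorname{diag}(e^{A_\infty t},0)$ for $t>0$. Writing
\eqref{eq:M} as alternating flows and jumps gives
$M\to\operatorname{diag}(M_\infty,0)$.

Thus $M$ is unstable for every sufficiently large $p$. By
Lemma~\ref{lem:esc}, tracking fails from almost every initial state,
although the positive real loop $H_\infty$ tracks the same scan by
\cite[Theorem~1]{Lohse}. Making the extra pole faster does not remove
this blind spot. The calculation does not evaluate the residual error,
which may be very small.

For this plant the improvement in Theorem~\ref{thm:floor}.$ii$ is
available. By interpolation, choose a real, stable, strictly proper
$\Phi$ with $\Phi(0)=0$, $\Phi(j\omega)=-j$ and $\Phi(2j\omega)=-2j$.
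Set
\[
\Tc(s)=\frac{\Phi(s-j\omega)-\Phi(s+j\omega)}{2j},\qquad
\Ct=\frac{\Tc}{(1-\Tc)G}.
\]
The impulse response of $\Tc$ is that of $\Phi$ times $\sin\omega t$, so
all $g_n$ vanish. Also $\Tc=1$ at $0$ and $\pm j\omega$, and both $\Tc/G$
and $(1-\Tc)G$ are proper and stable. Hence $\Ct$ is a regulator. Its
error on a scan of $N$ counts is $O(\Delta/N^{4/3})$, although this
tuning depends on an exact plant model.

\section{CONCLUSION}

With artificial quantization and a linear regulator, relative degree one
is the exact condition for tracking all large scans of a given frequency,
for strictly proper plants with no zeros at $0,\pm j\omega$. At higher
relative degree, turning points near sensor thresholds create blind
spots. Unless the closed loop impulse response vanishes at every multiple
of the half period, the worst error over scans of at least $N$ counts has
order $\Delta/N$. The best constants in this law, and its form for
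references with several sinusoids per axis, are not determined here.

\end{document}
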